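\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newenvironment{hyp}[1]{\par\medskip\noindent\textbf{#1.}\ \ignorespaces}{\par\medskip}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\kesc}{k_{\mathrm{esc}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Rgrad}{\textsf{R-grad}}
\newcommand{\Rdfo}{\textsf{R-DFO}}

\title{\bf Sharp escape times for trust-region methods\\ with a criticality-anchored radius}
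\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rieussec and Bastin proved that a trust-region radius bounded by $C$ times the largest gradient
norm seen so far slows the escape from a saddle of curvature $-\eps$: the distance to the saddle
grows no faster than $(1+C\eps)^k$. Their result concerns one quartic, with the iterates confined
to an invariant line. This paper treats every function whose Hessian has its spectrum in
$[-\eps,L]$ near a critical point, in every dimension and without an invariant line.

For monotone methods the optimal growth factor is exactly $1+C\sqrt{L\eps}$. The earlier bound is
the case $L=\eps$. If the radius follows the current gradient and the steps give sufficient
decrease, the optimal factor is the root of an explicit cubic, and escape takes order $1/\eps$
iterations. If the radius may remember past gradients, order $1/\sqrt\eps$ iterations can suffice
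even with Cauchy decrease.

The subproblem solver also changes the rate. With the exact Hessian, exact solution has optimal
factor $1+C\eps$, whereas truncated conjugate gradients can escape about $CL$ times faster, and on
quadratics that gain is asymptotically the largest possible.
\end{abstract}

\section{Introduction}

A radius that shrinks with the gradient is small near every critical point, including those the
method ought to leave. Two standard rules have this property. The gradient-scaled rule sets the
radius to a multiple of the gradient norm~\cite{FY,CLR}, and the rule of derivative-free
optimisation contracts the radius when it exceeds such a multiple~\cite{CSV}. Rieussec and Bastin
call these rules criticality-anchored and analyse their convergence in~\cite{RB1,RB2}.

In~\cite[Section~10]{RB3} they quantify the delay on the flat well
\begin{equation}\label{eq:well}
 f(x,y)=\tfrac12x^2+\eps\bigl(\tfrac14y^4-\tfrac12y^2\bigr),\qquad 0<\eps<\tfrac12 .
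\end{equation}
If the iterates stay on the line $x=0$, the radius satisfies
$\Delta_k\le C\max_{j\le k}\norm{g_j}$ and $0<\abs{y_0}\le\frac12$, then reaching
$\abs{y}>\frac12$ takes more than
\begin{equation}\label{eq:old}
 \frac{\ln\bigl(1/(2\abs{y_0})\bigr)}{\ln(1+C\eps)}
\end{equation}
iterations. The proof uses $\norm{g}\le\eps\abs{y}$, which holds on the line. Off the line the
direction of large curvature contributes to the gradient, and hence to the radius, and the step can
use that radius in the flat direction. The general estimate $\norm{g}\le\norm{(x,y)}$ gives a lower
bound that no longer grows as $\eps\to0$.

Other work on exit times mostly bounds them from above for a given method. This has been done for
gradient descent~\cite{DGB}, for accelerated methods on quadratics~\cite{OW}, and for a randomised
trust-region method with the classical radius update~\cite{DJSB}. In the other direction, a
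gradient flow needs time at least $d^2/E$ to travel a distance $d$ while losing energy
$E$~\cite{KL}. The square-summability of anchored radii~\cite{GRVZ,RB2} is a discrete form of the
same energy balance. We use that balance too, and combine it with an interpolation inequality in a
potential function that yields the exact rate.

The paper makes three contributions. It extends~\eqref{eq:old} to all smooth functions and all
monotone runs, with the optimal growth factor. It finds the optimal factor under sufficient
decrease, and shows that the order in $\eps$ then depends on whether the radius remembers past
gradients. Finally, it separates the two standard subproblem solvers, and shows
that~\eqref{eq:old} can fail on~\eqref{eq:well} itself from starting points within $\calO(\eps)$ of
the line.

Section~\ref{sec:claims} fixes the setting and lists the claims. Section~\ref{sec:radius} uses only
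monotonicity, Section~\ref{sec:decrease} adds sufficient decrease, and Section~\ref{sec:memory}
examines the running maximum. Section~\ref{sec:solver} compares the solvers, and
Section~\ref{sec:limits} states the limits of the results.

\section{From one invariant line to five general claims}\label{sec:claims}

Write $z_k\in\mathbb{R}^n$ for the iterates, $f_k=f(z_k)$ and $g_k=\nabla f(z_k)$. Norms are
Euclidean. Each iteration computes a step $s_k$ with $\norm{s_k}\le\Delta_k$, and either accepts
it, $z_{k+1}=z_k+s_k$, or rejects it, $z_{k+1}=z_k$. In a trust-region method~\cite{CGT} the step
comes from a quadratic model with gradient $g_k$ and Hessian $H_k$. It is accepted when the ratio
$\rho_k$ of actual to predicted reduction is at least $\eta$. No stopping test is applied. We place
the critical point at the origin.

\begin{hyp}{Assumption F (flat critical point)}
The function $f$ is $C^2$ on a neighbourhood of $\calB=\{z:\norm{z}\le R\}$, with $f(0)=0$ and
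$\nabla f(0)=0$. There are constants $0<\eps\le L$ such that
$-\eps I\preceq\nabla^2f\preceq LI$ on $\calB$.
\end{hyp}

Assumption~F holds throughout, and $z_0\in\calB\setminus\{0\}$. Put
\[
 r_k=\norm{z_k},\qquad \kesc=\min\{k:r_k>R\},\qquad
 \bar r_0^{\,2}=r_0^2+2\Bigl(\frac1\eps-\frac1L\Bigr)\max\{f_0,0\}.
\]
Thus $\bar r_0=r_0$ when the run starts at or below the critical level. Every lower bound is trivial
when $\kesc=\infty$, so the proofs take $\kesc$ finite. The first of the following conditions is
the one used in~\cite{RB3}, with its initial index moved to $0$.

\begin{hyp}{Condition C.CA (running maximum)}
$\Delta_k\le C\max_{j\le k}\norm{g_j}$ for all $k$.
\end{hyp}
\begin{hyp}{Condition C.Cur (current gradient)}
$\Delta_k\le C\norm{g_k}$ for all $k$.
\end{hyp}
\begin{hyp}{Condition C.SD (sufficient decrease)}
There are $\kappa\in(0,1]$ and $\beta>0$ such that every accepted step satisfies
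$f_k-f_{k+1}\ge\kappa\norm{g_k}\min\{\Delta_k,\norm{g_k}/\beta\}$.
\end{hyp}

If $\norm{H_k}\le\beta$ and $\eta>0$, any solver that does at least as well as the Cauchy point
satisfies C.SD with $\kappa=\eta/2$. We write $\sigma=C\sqrt{L\eps}$.

Let $\eta\le\eta_1\le\eta_2<1$ and $0<\gamma_2<1<\gamma_3$. We need only the following properties
of the two anchored rules of~\cite{RB3}. Capped \Rgrad{} sets $\Delta_k=\mu_k\norm{g_k}$ with
$\mu_k\le C$, and a multiplier at the cap stays there when $\rho_k\ge\eta_2$. It satisfies C.Cur.
The rule \Rdfo{} chooses $\Delta_{k+1}\in[\Delta_k,\gamma_3\Delta_k]$ when $\rho_k\ge\eta_1$ and
$\Delta_k\le\zeta\norm{g_k}$, and has $\Delta_{k+1}\le\gamma_2\Delta_k$ otherwise.

Call $q>1$ a \emph{growth factor} for a class of runs if
\[
 \kesc\ \ge\ \frac{\ln\bigl(R/(D\bar r_0)\bigr)}{\ln q}
\]
for all of them, with $D$ depending only on the constants that define the class. It is
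\emph{optimal} if no smaller number is a growth factor. Runs with $f_0\le0$, $r_k=q^kr_0$ and $r_0$
arbitrarily small exclude every factor below $q$. Table~\ref{tab:claims} lists what we prove.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}r p{0.35\textwidth} p{0.44\textwidth} l@{}}
\toprule
 & Class of runs & Claim about the growth factor & Section\\
\midrule
1 & C.CA, monotone & $1+C\sqrt{L\eps}$ is optimal. & \ref{sec:radius}, \ref{sec:cubic}\\
2 & C.Cur and C.SD & The root $q_*=1+\Theta(\eps)$ of~\eqref{eq:cubic} is optimal.
  The same order holds for \Rdfo{} under C.SD. & \ref{sec:decrease}\\
3 & C.CA and Cauchy decrease, $CL\ge20$ & For small $\eps$, no factor is below
  $1+C\sqrt{L\eps}/21$. & \ref{sec:memory}\\
4 & C.CA, exact Lipschitz Hessian, exact solver & $1+C\eps$ is optimal. & \ref{sec:exact}\\
5 & C.Cur, quadratic $f$, exact Hessian, truncated conjugate gradients &
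  $\frac12\bigl(1+\sqrt{1+4C^2L\eps}\bigr)$ is asymptotically optimal as $CL\to\infty$ and
  $\eps/L\to0$. & \ref{sec:cg}\\
\bottomrule
\end{tabular}
\caption{The five claims and where they are proved. None of the factors depends on the dimension.}
\label{tab:claims}
\end{table}

\section{What the radius and monotonicity allow}\label{sec:radius}

\paragraph{The function value controls the gradient.}
The following inequality replaces the invariant line. It combines the two-point interpolation
conditions for functions of bounded curvature~\cite{THG,RGP}. Those conditions are stated on the
whole space, so we give a proof that stays inside $\calB$.

\begin{lemma}[Gradient bound on a level set]\label{lem:grad}
For every $z\in\calB$ we have $f(z)\ge-\frac\eps2\norm{z}^2$ and
\begin{equation}\label{eq:grad}
 \norm{\nabla f(z)}^2\ \le\ L\eps\norm{z}^2+2(L-\eps)f(z).
\end{equation}
For $f(x,y)=\frac12(Lx^2-\eps y^2)$, equality holds in~\eqref{eq:grad} at every point.
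\end{lemma}

\begin{proof}
A symmetric matrix $H$ with spectrum in $[-\eps,L]$ has $(H+\eps I)(LI-H)\succeq0$, that is,
\begin{equation}\label{eq:spec}
 \norm{Hv}^2\le(L-\eps)\,v^\top Hv+L\eps\norm{v}^2\qquad\text{for all }v .
\end{equation}
Write $g=\nabla f(z)=\bar Hz$ with $\bar H=\int_0^1\nabla^2f(tz)\,\mathrm{d}t$. Then
\begin{equation}\label{eq:one}
 \norm{g}^2-(L-\eps)\,g^\top z\le L\eps\norm{z}^2 .
\end{equation}
The function $h=f+\frac\eps2\norm{\cdot}^2$ is convex on $\calB$ and vanishes at $0$ together with
its gradient. Hence $h\ge0$ on $\calB$, which is the first assertion. The point
\[
 w=z-\frac{\nabla h(z)}{L+\eps}=\frac{(LI-\bar H)z}{L+\eps}
\]
has $\norm{w}\le\norm{z}$, so it lies in $\calB$. Since $\nabla^2h\preceq(L+\eps)I$ there,
$0\le h(w)\le h(z)-\norm{g+\eps z}^2/(2(L+\eps))$. Expanding gives
\begin{equation}\label{eq:two}
 \norm{g}^2+2\eps\,g^\top z\le L\eps\norm{z}^2+2(L+\eps)f(z).
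\end{equation}
Add $2\eps$ times~\eqref{eq:one} to $L-\eps$ times~\eqref{eq:two} and divide by $L+\eps$. This
proves~\eqref{eq:grad}. For the stated quadratic both sides equal $L^2x^2+\eps^2y^2$.
\end{proof}

\begin{theorem}[Escape time of a monotone run]\label{thm:mono}
Suppose that C.CA holds and that $f_k\le f_0$ for all $k<\kesc$. Then
\[
 \kesc\ >\ \frac{\ln(R/\bar r_0)}{\ln\bigl(1+C\sqrt{L\eps}\bigr)} .
\]
When $L=\eps$ the hypothesis on $f_k$ can be dropped.
\end{theorem}

\begin{proof}
Put $\hat r_k=\max_{j\le k}r_j$, $d^2=\bar r_0^{\,2}-r_0^2$ and $w_k=(\hat r_k^2+d^2)^{1/2}$. For
$j\le k<\kesc$, Lemma~\ref{lem:grad} gives $\norm{g_j}\le\sqrt{L\eps}\,w_k$. This uses
$f_j\le f_0$ only when $L>\eps$. By C.CA, $\hat r_{k+1}\le\hat r_k+\sigma w_k$. The map
$t\mapsto(t^2+d^2)^{1/2}$ is $1$-Lipschitz, so $w_{k+1}\le(1+\sigma)w_k$. Therefore
$R<w_{\kesc}\le(1+\sigma)^{\kesc}\bar r_0$.
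\end{proof}

\begin{remark}[The earlier bound is the case $L=\eps$]
The restriction of~\eqref{eq:well} to $x=0$ satisfies Assumption~F with $n=1$, $R=\frac12$ and
$L=\eps$. Theorem~\ref{thm:mono} then gives~\eqref{eq:old}, with the same hypotheses and the same
constants. Proposition~\ref{prop:sharp} shows that the factor $1+\sigma$ is optimal for every
$C$, $L$ and $\eps$.
\end{remark}

\section{What sufficient decrease adds}\label{sec:decrease}

\subsection{A potential for distance and level together}

Under C.Cur and C.SD a long step must lower $f$ substantially. By Lemma~\ref{lem:grad}, a lower
value of $f$ reduces the largest possible gradient, and so limits later steps. The next lemma
computes the outcome of this trade. It is applied four times.

\begin{lemma}[Growth under dissipation]\label{lem:pot}
Let $S>0$, $A\in\mathbb{R}$ and $q>1$ satisfy
\begin{equation}\label{eq:char}
 \frac{(q-1)^2}{S}+A\,\frac{q-1}{q+1}=1 .
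\end{equation}
Let $K\ge1$, and let $r_k,\delta_k\ge0$ and $W_k\in\mathbb{R}$ be any numbers such that, for
$0\le k<K$,
\[
 r_{k+1}\le r_k+\delta_k,\qquad \delta_k^2\le S(r_k^2+W_k),\qquad W_{k+1}\le W_k-A\delta_k^2 .
\]
Then $r_K^2\le2(1+S)\,q^{2K}\bigl(r_0^2+\max\{W_0,0\}\bigr)$.
\end{lemma}

\begin{proof}
Put $V_k=(q+1)r_k^2+qW_k$. Equation~\eqref{eq:char} says that
$\frac{q+1}{q-1}-A=\frac{q^2-1}{S}$. With $(r+\delta)^2\le qr^2+\frac{q}{q-1}\delta^2$ we obtain,
for $k<K$,
\begin{align*}
 V_{k+1}&\le q(q+1)r_k^2+qW_k+q\Bigl(\frac{q+1}{q-1}-A\Bigr)\delta_k^2\\
 &\le q(q+1)r_k^2+qW_k+q(q^2-1)(r_k^2+W_k)\ =\ q^2V_k .
\end{align*}
For $k<K$ we also have $V_k=r_k^2+q(r_k^2+W_k)\ge r_k^2+q\delta_k^2/S$. By the Cauchy--Schwarz
inequality,
\[
 r_K^2\le(r_{K-1}+\delta_{K-1})^2\le(1+S/q)V_{K-1}\le(1+S)\,q^{2K-2}V_0 .
\]
Finally $V_0\le(q+1)(r_0^2+\max\{W_0,0\})$ and $q+1\le2q^2$.
\end{proof}

\subsection{The optimal factor}\label{sec:cubic}

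Set
\begin{equation}\label{eq:a}
 a=\frac{\kappa}{C\max\{1,C\beta\}} ,
\end{equation}
and let $q_*$ be the root in $(1,\infty)$ of
\begin{equation}\label{eq:cubic}
 \frac{(q-1)^2}{C^2L\eps}+2a\Bigl(\frac1\eps-\frac1L\Bigr)\frac{q-1}{q+1}=1 .
\end{equation}
The left side increases strictly from $0$ to $\infty$ on that interval, so the root exists and is
unique.

\begin{theorem}[Escape time under sufficient decrease]\label{thm:main}
Suppose that C.Cur and C.SD hold. Then
\[
 \kesc\ >\ \frac{1}{\ln q_*}\,\ln\frac{R}{\sqrt{2+2\sigma^2}\;\bar r_0}.
\]
Moreover $1+C\eps\le q_*\le1+\sigma$, and as $\eps\to0$ with $C$, $L$, $\kappa$ and $\beta$ fixed,
\[
 q_*=1+\frac{C\max\{1,C\beta\}}{\kappa}\,\eps+\calO(\eps^2).
\]
\end{theorem}

\begin{proof}
Let $\delta_k=\norm{z_{k+1}-z_k}$ and $W_k=2(1/\eps-1/L)f_k$. For $k<\kesc$, C.Cur and
Lemma~\ref{lem:grad} give $\delta_k^2\le C^2\norm{g_k}^2\le\sigma^2(r_k^2+W_k)$. On an accepted
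step, $\Delta_k\ge\delta_k$ and $\norm{g_k}\ge\delta_k/C$ turn C.SD into
\begin{equation}\label{eq:diss}
 f_k-f_{k+1}\ge a\,\delta_k^2 .
\end{equation}
On a rejected step both sides vanish. Lemma~\ref{lem:pot} applies with $K=\kesc$, $S=\sigma^2$ and
$A=2a(1/\eps-1/L)$, and $r_K>R$ gives the bound.

At $q=1+\sigma$ the left side of~\eqref{eq:cubic} is at least $1$. At $q=1+C\eps$ it equals
$\frac\eps L+(1-\frac\eps L)\frac{2aC}{2+C\eps}$, which is at most $1$ because $aC\le1$. This
brackets $q_*$. At the root the second term of~\eqref{eq:cubic} is at most $1$, so
$q_*-1=\calO(\eps)$. The first term is then $\calO(\eps)$, and the equation reads
$a(q_*-1)/\eps=1+\calO(\eps)$.
\end{proof}

\begin{proposition}[Both factors are optimal]\label{prop:sharp}
Fix any admissible $C$, $L$, $\eps$, $\kappa$, $\beta$ and $r_0\in(0,R]$. On
$f(x,y)=\frac12(Lx^2-\eps y^2)$ there is a run that satisfies C.Cur and C.SD and has $f_0<0$ and
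$z_k=q_*^kz_0$. Consequently the factors of Theorems~\ref{thm:mono} and~\ref{thm:main} are optimal.
\end{proposition}

\begin{proof}
If $L=\eps$, then $q_*=1+\sigma=1+C\eps$, and the steps $s_k=-Cg_k$ along the $y$-axis have the
required properties. Let $L>\eps$ and write $q=q_*$. The ratio $\norm{\nabla f(z)}/\norm{z}$ is
constant on rays and takes every value in $[\eps,L]$. By Theorem~\ref{thm:main}, $(q-1)/C$ is such a
value. Choose $z_0$ on a corresponding ray and take $s_k=(q-1)z_k$ and
$\Delta_k=C\norm{g_k}=\norm{s_k}$. With $W_k$ and $A$ as in the last proof, equality
in~\eqref{eq:grad} and equation~\eqref{eq:cubic} give
\[
 W_k=\Bigl(\frac{(q-1)^2}{\sigma^2}-1\Bigr)r_k^2=-A\,\frac{q-1}{q+1}\,r_k^2<0 .
\]
Hence $W_k-W_{k+1}=(1-q^2)W_k=A\norm{s_k}^2$. Equivalently,
$f_k-f_{k+1}=a\Delta_k^2=\kappa\norm{g_k}\min\{\Delta_k,\norm{g_k}/\beta\}$, so C.SD holds with
equality. These runs also satisfy the hypotheses of Theorem~\ref{thm:mono}, and
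$q_*\uparrow1+\sigma$ as $\kappa\downarrow0$.
\end{proof}

With the exact Hessian these runs have $\rho_k=1$. They are therefore runs of capped \Rgrad{} with
an inexact subproblem solver.

\begin{corollary}[The flat well, off the line]
On~\eqref{eq:well}, suppose that C.Cur and C.SD hold with constants independent of $\eps$, and
that $0<y_0^2+x_0^2/\eps<\frac19$. As $\eps\to0$, the number of iterations needed to reach
$\abs{y}>\frac12$ exceeds
\[
 \bigl(1-\calO(\eps)\bigr)\,\frac a\eps\,\ln\frac{1}{3\sqrt{y_0^2+x_0^2/\eps}} .
\]
\end{corollary}

\begin{proof}
Assumption~F holds with $L=1$ and $R=\frac12$, and a point with $\abs{y}>\frac12$ lies outside
$\calB$. Since $f_0\le\frac12x_0^2$, we have $\bar r_0^{\,2}\le y_0^2+x_0^2/\eps$. Apply
Theorem~\ref{thm:main}, noting that $2\sqrt{2+2\sigma^2}\le3$ for small $\eps$.
\end{proof}

\begin{remark}[The second-order anchor still needs order $1/\eps$ iterations]
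With the exact Hessian, the second-order measure $\max\{\norm{g_k},-\lambda_{\min}(H_k)\}$
of~\cite{RB2} is at most $\max\{\norm{g_k},\eps\}$ on $\calB$. Suppose then that C.SD holds and
$\Delta_k\le C\max\{\norm{g_k},\eps\}$ for $k<K=\kesc$. Put
$\delta_k=\min\{\norm{z_{k+1}-z_k},C\norm{g_k}\}$. Then~\eqref{eq:diss} still holds, and
$r_{k+1}\le r_k+\delta_k+C\eps$. Lemma~\ref{lem:pot}, applied with $r_k+C\eps(K-k)$ in place of
$r_k$, gives
\[
 R<\sqrt{2+2\sigma^2}\;q_*^K\,(\bar r_0+C\eps K).
\]
If $\bar r_0\le R/2$ and the other constants are fixed, $\eps K$ therefore stays bounded away from
zero as $\eps\to0$.
\end{remark}

\subsection{The derivative-free rule}

\Rdfo{} need not satisfy C.Cur. In~\cite{RB3} it is reduced to C.CA from the first index at which
$\Delta_k\le\zeta\norm{g_k}$. Off the line that route gives only Theorem~\ref{thm:mono}. We recover
the order $1/\eps$ by adding a multiple of $\Delta_k^2$ to the objective, a device used for
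stochastic trust-region methods in~\cite{CMS}.

\begin{proposition}[Escape time under \Rdfo]\label{prop:dfo}
Let a run of \Rdfo{} satisfy C.SD. Let $a$ be given by~\eqref{eq:a} with $C=\zeta$, and put
\[
 \nu=\frac{a}{\gamma_3^2-\gamma_2^2},\qquad \hat a=(1-\gamma_2^2)\,\nu,\qquad
 \tilde r_0^{\,2}=r_0^2+\frac2\eps\max\{f_0+\nu\Delta_0^2,\,0\}.
\]
Then, for every $\Delta_0>0$,
\[
 \kesc\ >\ \frac{1}{\ln(1+\eps/\hat a)}\,\ln\frac{R}{\sqrt{2+\eps/\nu}\;\tilde r_0}.
\]
\end{proposition}

\begin{proof}
Let $\Phi_k=f_k+\nu\Delta_k^2$. On the expansion branch the step is accepted and
$\norm{g_k}\ge\Delta_k/\zeta$. Hence $f_k-f_{k+1}\ge a\Delta_k^2$, and
$\Phi_k-\Phi_{k+1}\ge(a-\nu(\gamma_3^2-1))\Delta_k^2=\hat a\Delta_k^2$. On the other branches
$f_{k+1}\le f_k$ and $\Delta_{k+1}\le\gamma_2\Delta_k$, which give the same inequality.

Put $W_k=2\Phi_k/\eps$. For $k<\kesc$, the bound $f_k\ge-\frac\eps2r_k^2$ gives
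$r_k^2+W_k\ge2\nu\Delta_k^2/\eps$. Lemma~\ref{lem:pot} thus applies with $\delta_k=\Delta_k$,
$S=\eps/(2\nu)$ and $A=2\hat a/\eps$. It remains to bound the root of~\eqref{eq:char}. Let
$p=\eps/\hat a$, so that $Ap=2$ and $S\le p/2$. At $q=1+p$ the left side of~\eqref{eq:char} is at
least $2p+2/(2+p)\ge1$. The root is therefore at most $1+p$.
\end{proof}

\paragraph{Verdict on Claims 1 and 2.}
Both factors are exact, for all values of the constants. For \Rdfo{} the order is exact as well.
The run of Proposition~\ref{prop:sharp} with $C=\zeta$ is admitted by that rule once
$q_*\le\gamma_3$, and its rate $q_*-1\sim\eps/a$ differs from $\eps/\hat a$ by a factor depending
only on $\gamma_2$ and $\gamma_3$.

\section{What a running maximum gives back}\label{sec:memory}

On the invariant line C.CA and C.Cur lead to the same bound. One might therefore expect
Theorem~\ref{thm:main} to hold under C.CA with different constants. It does not. Under C.CA a single
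large gradient keeps the radius large at all later iterations, while C.SD demands a large decrease
only once. The construction below stores function value in a direction of small positive
curvature. It then passes that value through directions of rapidly increasing curvature to create
the next large gradient.

\begin{theorem}[Fast escape under C.CA and Cauchy decrease]\label{thm:memory}
Fix $C$ and $L$ with $CL\ge20$, and let $\eps$ be sufficiently small. Put
$N=\lceil14/\sigma\rceil$. There is a quadratic satisfying Assumption~F in dimension
$\calO(\ln\ln(L/\eps))$ and, for every $r_0\in(0,R]$, a run satisfying C.CA with $f_0<0$,
\[
 f_k-f_{k+1}\ge\frac{\norm{g_k}^2}{2L}\qquad\text{and}\qquad z_{k+N}=2z_k\qquad\text{for all }k .
\]
This run satisfies C.SD with $\kappa=\frac12$ and $\beta=L$, and
$\kesc\le N\bigl(1+\log_2(R/r_0)\bigr)$.
\end{theorem}

\begin{proof}
Replacing $(f,\eps,C)$ by $(f/L,\eps/L,CL)$, we may take $L=1$ and $C\ge20$.

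\emph{The quadratic.} Let $m$ be the least positive integer with $2^{2^{m-1}+m+1}\ge\eps^{-1/3}$.
Then $m=\calO(\ln\ln(1/\eps))$, and $m\ge2$ for small $\eps$. Set
\[
 \ell_0=1,\qquad \ell_i=2^{2^{i-1}+i+1}\quad(1\le i<m),\qquad \ell_m=\lceil\eps^{-1/3}\rceil .
\]
These integers increase, with $\ell_1=8$, $\sum_i\ell_i\le3\ell_m$ and
\begin{equation}\label{eq:ell}
 \ell_i/\ell_{i-1}^2\le2^{1-i}\qquad(2\le i\le m).
\end{equation}
Write $z=(x^{(0)},\dots,x^{(m)},y)$, $u_i=x^{(i)}/\ell_i$ and $v=\sqrt\eps\,y$, and let
$e_0,\dots,e_m$ be the unit vectors in $u$. Take $f=\frac12(\norm{u}^2-v^2)$, whose Hessian in $z$
has eigenvalues $\ell_i^{-2}$ and $-\eps$. Its gradient satisfies
$\norm{g}^2=\sum_i\ell_i^{-2}u_i^2+\eps v^2$. A step from $(u,v)$ to $(u',v')$ therefore lowers $f$
by at least $\frac12\norm{g}^2$ exactly when
\begin{equation}\label{eq:budget}
 \norm{u'}^2-\sum_{i=0}^m(1-\ell_i^{-2})\,u_i^2\ \le\ v'^2-(1+\eps)v^2 .
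\end{equation}
We construct $N$ such steps, each of length at most $C$, from $(u,v)=(e_0,5)$ to $(2e_0,10)$.

\emph{The unstable coordinate.} Let $v=5\cdot2^{k/N}$ after $k$ steps. Each step changes $y$ by at
most $10\ln2/(N\sqrt\eps)\le C/2$. The right side of~\eqref{eq:budget} is at least
$25(N^{-1}\ln4-\eps)$, which exceeds $34/N$ for small $\eps$ because $N\eps\to0$.

\emph{The stable coordinates.} Define $p\in(0,1)$ by
\[
 p^2=\frac{63}{64}\prod_{i=2}^m(1-\ell_{i-1}^{-2})^{\ell_i}
 \ \ge\ \frac{63}{64}\prod_{i\ge2}(1-2^{1-i})\ \ge\ \frac{63}{64}\cdot\frac{9}{32}\ >\ \frac14 ,
\]
where we used Bernoulli's inequality and~\eqref{eq:ell}. Put $U=2/p<4$ and
$T=N-1-\sum_{i=2}^m\ell_i$. Since $\ell_m=o(N)$, we have $T/N\to1$. The vector $u$ moves in three
phases, and $\norm{u}<4$ throughout.

\begin{enumerate}
\item After $k$ steps, $1\le k\le T$, let $u=(k/T)Ue_m$. The left side of~\eqref{eq:budget} is at
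most $16(2/T+\eps^{2/3})\le33/N$ for small $\eps$. Each step moves the stable coordinates by at
most $1+4\ell_m/T\le2$.

\item For $i=m,m-1,\dots,2$ take $\ell_i$ steps. Each rotates $u$ from $e_i$ towards $e_{i-1}$ by
the angle $\pi/(2\ell_i)$ and multiplies it by $(1-\ell_{i-1}^{-2})^{1/2}$. The left side
of~\eqref{eq:budget} is nonpositive because $\ell_i\ge\ell_{i-1}$. By~\eqref{eq:ell}, each step
moves the stable coordinates by at most
$4\ell_i\bigl(\pi/(2\ell_i)+\ell_{i-1}^{-2}\bigr)\le2\pi+2$.

\item By the choice of $U$ we now have $u=2\sqrt{64/63}\;e_1$. Move to $u'=2e_0$ in one step. The
left side of~\eqref{eq:budget} is zero, and the stable coordinates move by
$(256\cdot\frac{64}{63}+4)^{1/2}<17$.
\end{enumerate}

All $N$ steps satisfy~\eqref{eq:budget}, and their squared lengths are at most
$17^2+C^2/4\le C^2$. Since $\norm{g_0}\ge1$, they are admissible for
$\Delta_k=C\max_{j\le k}\norm{g_j}$. We have $f_0=-12$ and $z_N=2z_0$. All the requirements are
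invariant under scaling of $z$. We may therefore continue by $z_{k+N}=2z_k$ and rescale the whole
run to any $r_0$.
\end{proof}

\paragraph{Verdict on Claim 3.}
For small $\sigma$ we have $2^{1/N}\ge1+\sigma/21$. Under C.CA, then, the Cauchy decrease inequality
improves the rate of Theorem~\ref{thm:mono} by at most an absolute constant when $CL\ge20$ and
$\eps$ is small. The order $1/\eps$ for capped \Rgrad{} and \Rdfo{} relies on their radii shrinking
again after the gradient has fallen.

\section{Subproblem solver vs radius rule}\label{sec:solver}

The extremal runs so far use steps designed for the purpose. This section takes
$H_k=\nabla^2f(z_k)$ and the two solvers used in practice.

\subsection{Exact solution keeps the one-dimensional rate}\label{sec:exact}

\begin{theorem}[Escape time with the exact solver]\label{thm:exact}
Let $\nabla^2f$ be $M$-Lipschitz on $\calB$, let each $s_k$ minimise the model globally over
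$\norm{s}\le\Delta_k$, and suppose that C.CA holds with $g_0\ne0$. Then
\[
 \kesc\ >\ \frac{\ln\bigl(1+\eps(R-r_0)/\norm{g_0}\bigr)-\ln\bigl(1+\frac12MCR\bigr)}{\ln(1+C\eps)} .
\]
\end{theorem}

\begin{proof}
A global solution satisfies $(H_k+\lambda I)s_k=-g_k$ for some $\lambda\ge0$~\cite{MS}. For
$z_k\in\calB$, taking the inner product with $s_k$ gives
$\norm{g_k}\ge(\lambda-\eps)\norm{s_k}$. Hence
$\norm{g_k+H_ks_k}=\lambda\norm{s_k}\le\norm{g_k}+\eps\norm{s_k}$. If $z_{k+1}\in\calB$ as well,
then, whether or not the step is accepted,
\[
 \norm{g_{k+1}}\le\norm{g_k}+\eps\Delta_k+\tfrac12M\Delta_k^2 .
\]
Put $c=MC/2$, $\Gamma_0=\norm{g_0}$ and $\Gamma_{k+1}=\Gamma_k(1+C\eps+Cc\Gamma_k)$. By induction,
$\max_{j\le k}\norm{g_j}\le\Gamma_k$ for $k<K=\kesc$. With $R'=R-r_0$ this gives
\[
 R'<\sum_{k<K}C\Gamma_k\le(\Gamma_K-\Gamma_0)/\eps .
\]
Let $P(\Gamma)=\Gamma/(\eps+c\Gamma)$, which is strictly increasing. The identity
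$\eps+c\Gamma_{k+1}=(\eps+c\Gamma_k)(1+Cc\Gamma_k)$ shows that
$P(\Gamma_{k+1})\le(1+C\eps)P(\Gamma_k)$. Therefore
\[
 (1+C\eps)^K>\frac{P(\Gamma_0+\eps R')}{P(\Gamma_0)}\ge\frac{1+\eps R'/\Gamma_0}{1+cR}. \qedhere
\]
\end{proof}

Since $\norm{g_0}\le\sqrt{L\eps}\,\bar r_0$ by Lemma~\ref{lem:grad}, $1+C\eps$ is a growth factor
for this class. It is attained on $f(y)=-\frac\eps2y^2$ with $\Delta_k=C\abs{g_k}$.

\subsection{Truncated conjugate gradients can be faster}\label{sec:cg}

The Steihaug--Toint solver~\cite{St,To} runs conjugate gradients on the model from $s^{(0)}=0$. It
stops on the boundary if it meets nonpositive curvature or if the next inner iterate is not
interior. It also stops when the relative residual falls below a tolerance, which in~\cite{RB3} is
$\min\{\chi,\norm{g}^\theta\}$ with $\chi,\theta>0$.

Drop the outer index. Write $s^{(j)}$ for the inner iterates, $\xi_j=g+Hs^{(j)}$ for the model
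gradients and $p_j$ for the directions, with $p_0=-g$. The returned step has the form
$s=s^{(j)}+\alpha p_j$, where $j\ge0$, $\alpha>0$ and $\alpha\,p_j^\top Hp_j\le\norm{\xi_j}^2$. The
vectors $\xi_j$ and $Hp_j$ are orthogonal to $p_0,\dots,p_{j-1}$, and
$\xi_j^\top p_j=-\norm{\xi_j}^2$. Since $g+Hs=\xi_j+\alpha Hp_j$, it follows that
\begin{equation}\label{eq:cg}
 (g+Hs)^\top s=\alpha\bigl(\alpha\,p_j^\top Hp_j-\norm{\xi_j}^2\bigr)\le0,
 \qquad\quad (g+Hs)^\top g=0\quad\text{if }j\ge1 .
\end{equation}
The first relation is proved in~\cite[Appendix~B]{RB3}.

\begin{theorem}[Escape time with truncated conjugate gradients]\label{thm:cg}
Let $f(z)=\frac12z^\top Hz$ satisfy Assumption~F, with $L\ge2\eps$ and $C(L-\eps)\ge1$. Suppose that
C.Cur holds and that the steps come from truncated conjugate gradients, with any tolerances. Then
\[
 \kesc\ >\ \frac{1}{\ln q_{\mathrm{cg}}}\,\ln\frac{R}{\sqrt{4+2\sigma^2}\;\bar r_0},
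 \qquad\text{where } q_{\mathrm{cg}}>1 \text{ solves }\
 q_{\mathrm{cg}}(q_{\mathrm{cg}}-1)=C^2L\eps .
\]
\end{theorem}

\begin{proof}
The model is exact, so every nonzero step is accepted. Put $\Lambda=L-\eps$ and
\[
 W_k=\frac{2\Lambda f_k+\norm{g_k}^2}{L\eps}.
\]
Consider a step $s\ne0$ from $z_k$, with $g=g_k$ and $\delta=\norm{s}$. Lemma~\ref{lem:grad} gives
$r_k^2+W_k\ge2\norm{g}^2/(L\eps)$, and so $\delta^2\le\frac12\sigma^2(r_k^2+W_k)$.
By~\eqref{eq:spec},
\[
 L\eps\,(W_k-W_{k+1})=-2\Lambda g^\top s-\Lambda s^\top Hs-2g^\top Hs-\norm{Hs}^2
 \ \ge\ 2X-L\eps\delta^2 ,
\]
where $X=-\Lambda(g+Hs)^\top s-g^\top Hs$. We show that $X\ge\delta^2/C^2$.

If $j\ge1$, then~\eqref{eq:cg} gives $X\ge\norm{g}^2\ge\delta^2/C^2$. If $j=0$, then $s=-\alpha g$
with $\alpha\le C$, the quotient $h=g^\top Hg/\norm{g}^2$ lies in $[-\eps,1/\alpha]$, and
\[
 X=\alpha\norm{g}^2\bigl(\Lambda(1-\alpha h)+h\bigr).
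\]
This is affine in $h$. At $h=1/\alpha$ it equals $\norm{g}^2\ge\delta^2/C^2$. At $h=-\eps$, using
$\Lambda\ge\eps$ and $\Lambda\ge1/C$, it equals
\[
 \delta^2\Bigl(\frac{\Lambda-\eps}{\alpha}+\Lambda\eps\Bigr)
 \ge\delta^2\Bigl(\frac{\Lambda-\eps}{C}+\frac\eps C\Bigr)\ge\frac{\delta^2}{C^2}.
\]
Lemma~\ref{lem:pot} therefore applies with $S=\sigma^2/2$ and $A=2/\sigma^2-1$, zero steps
satisfying its hypotheses trivially. For these values~\eqref{eq:char} reduces to
$q(q-1)=\sigma^2$. Finally, $\norm{g_0}^2\le L\eps\,\bar r_0^{\,2}$ gives
$r_0^2+\max\{W_0,0\}\le2\bar r_0^{\,2}$.
\end{proof}

\paragraph{Three dimensions suffice to approach the bound.}
The next run alternates between two gradient directions, as steepest descent and restarted
conjugate gradients do in the classical studies~\cite{Ak,Fo}. Here the alternation keeps the radius
large.

\begin{proposition}[An asymptotically extremal run]\label{prop:cgsharp}
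Let $CL\ge10$, $\eps\le L/16$ and $(\sqrt{L\eps}\,R)^\theta\le1/(CL)$. There is a quadratic on
$\mathbb{R}^3$ with extreme eigenvalues $-\eps$ and $L$ that has the following property. For every
$r_0\in(0,R]$, capped \Rgrad{} with $\mu_0=C$ and truncated conjugate gradients has a run with
$f_0<0$ and $r_k=\omega^kr_0$ for $k\le\kesc$, where $\omega>1$ and
\[
 \omega(\omega-1)\ \ge\ \frac{C^2L\eps}{1+60\bigl(\eps/L+(CL)^{-2}\bigr)} .
\]
\end{proposition}

\begin{proof}
For $0<c\le(L-\eps)/2$ put
\[
 h=L-\eps-c,\qquad b=\sqrt{\tfrac12(hc+L\eps)},\qquad d=hc-b^2=b^2-L\eps,\qquad
 H=\begin{pmatrix}h&b&0\\ b&c&b\\ 0&b&h\end{pmatrix}.
\]
The vector $(1,0,-1)$ has eigenvalue $h\in[\frac{15}{32}L,L)$. On its orthogonal complement $H$ has
trace $h+c=L-\eps$ and determinant $hc-2b^2=-L\eps$, so the other eigenvalues are $L$ and $-\eps$.

The number $d$ increases with $c$ and is negative for small $c$. At $c=(L-\eps)/2$ we have
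$d\ge L^2/13$ and $b^2+c^2\le L^2/2$, so $\sqrt{b^2+c^2}/d<10/L\le C$. This ratio tends to infinity
as $d\downarrow0$. We may therefore fix $c$ with $d>0$ and
\begin{equation}\label{eq:tune}
 \sqrt{b^2+c^2}=Cd .
\end{equation}
In particular $b\le Cd\le Cb^2$, so $b\ge1/C$.

Ignore the tolerance for the moment, so that the iteration is invariant under scaling, and take
$g_0=e_1$ and $\Delta_0=C$. The first inner iterate is $-e_1/h$. It is interior, and its relative
residual is $b/h>1/(CL)$. The leading $2\times2$ block of $H$ is positive definite. The second inner
iterate is thus the model minimiser on $\operatorname{span}\{e_1,e_2\}$, namely
$s=(-c,b,0)^\top/d$. By~\eqref{eq:tune} it lies on the boundary, so it is returned, and
\[
 g_1=e_1+Hs=\omega e_3,\qquad \omega=b^2/d>1 .
\]
Let $J$ be the matrix that reverses the coordinates. It is orthogonal and commutes with $H$, so
$z_1=\omega Jz_0$. The multiplier stays at $C$ because $\rho_0=1$, and by induction
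$z_k=\omega^kJ^kz_0$. From $\omega^2f_0=f_1<f_0$ we get $f_0<0$. Lemma~\ref{lem:grad} now gives
$\norm{g_k}^\theta\le(\sqrt{L\eps}\,R)^\theta\le1/(CL)$ while $z_k\in\calB$. After scaling to the
given $r_0$, the tolerance therefore never stops the first inner iteration before the escape.

Finally $\omega-1=L\eps/d$, and~\eqref{eq:tune} gives $\omega(\omega-1)=C^2L\eps/(1+c^2/b^2)$. From
$c^2\le hc\le2b^2$ we obtain $Cd\le\sqrt3\,b$. Hence
$b^2=L\eps+d\le L\eps+\frac12b^2+\frac32C^{-2}$, that is, $b^2\le2L\eps+3C^{-2}$. It follows that
$c^2/b^2\le4b^2/h^2\le20\,b^2/L^2\le60\bigl(\eps/L+(CL)^{-2}\bigr)$.
\end{proof}

\subsection{The flat well, started just off the line}\label{sec:well}

The same alternation occurs on~\eqref{eq:well}, with the model and the solver of the experiments
in~\cite{RB3}.

\begin{proposition}[Escape time of the alternating runs]\label{prop:well}
Fix $C>2$, $y_0\in(0,\frac12)$ and $t$ in the interval
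$\mathcal{I}=\bigl((C-1)^{-1/2},(C-1)^{1/2}\bigr)$. Run capped \Rgrad{} on~\eqref{eq:well} with
$\mu_0=C$, the exact Hessian and truncated conjugate gradients, from $x_0=t\eps y_0(1-y_0^2)$. As
$\eps\to0$, the first index with $\abs{y_k}>\frac12$ is
\[
 \frac{1}{2\varphi\eps}\,\ln\frac{1-y_0^2}{3y_0^2}+\calO(1),
 \qquad \varphi=\frac{\psi(t)+\psi(1/t)}{2},\qquad
 \psi(t)=\sqrt{(1+t^2)(C^2-1-t^{-2})},
\]
and $\varphi>C$.
\end{proposition}

\begin{proof}
On $\mathcal{I}$ we have $1+t^2>C/(C-1)$ and $C^2-1-t^{-2}>C(C-1)$, so $\psi>C$ there. Choose a
compact interval $\mathcal{J}\subset\mathcal{I}$ whose interior contains $t$ and $1/t$. Put
$b_k=\eps y_k(1-y_k^2)$, $\lambda_k=\eps(1-3y_k^2)$ and $t_k=\abs{x_k}/b_k$. Then
$g_k=(x_k,-b_k)$ and $H_k=\operatorname{diag}(1,-\lambda_k)$. Consider an iteration with
\begin{equation}\label{eq:boot}
 y_0\le y_k\le\tfrac12,\qquad t_k\in\mathcal{J},\qquad \mu_k=C .
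\end{equation}
Then $b_k$, $\lambda_k$ and $\Delta_k$ are positive and of exact order $\eps$. All the estimates
below are uniform under~\eqref{eq:boot}.

For small $\eps$ the first inner step length $(1+t_k^2)/(t_k^2-\lambda_k)$ lies in $(0,C)$, so the
first inner iterate is interior. The $y$-component of $-\xi_1$ is at least $b_k$. The relative
residual is thus bounded away from zero, while the tolerance is $\calO(\eps^\theta)$, and the solver
continues. The direction $p_1$ is conjugate to a direction of positive curvature of an indefinite
$2\times2$ matrix, so its curvature is negative. The step $s=(s_x,s_y)$ therefore ends on the
boundary. Both $p_0$ and $p_1$ have positive $y$-components, so $s_y>0$.

The predicted reduction is at least $\frac12\norm{g_k}^2$ by Cauchy decrease. It differs from the
actual reduction by $\eps(y_ks_y^3+\frac14s_y^4)=\calO(\eps^4)$. Hence $\rho_k=1+\calO(\eps^2)$, the
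step is accepted, and $\mu_{k+1}=C$. The second relation in~\eqref{eq:cg} reads
\[
 x_kx_{k+1}+b_k(b_k+\lambda_ks_y)=0 .
\]
So $x$ changes sign, and $\abs{x_{k+1}}=(b_k+\lambda_ks_y)/t_k$. Since
$b_{k+1}=b_k+\lambda_ks_y+\calO(\eps^3)$ and $\norm{s}^2=C^2b_k^2(1+t_k^2)$, we obtain
\[
 t_kt_{k+1}=1+\calO(\eps^2),\qquad \abs{s_x}=b_k\bigl(t_k+t_k^{-1}+\calO(\eps)\bigr),\qquad
 s_y=b_k\bigl(\psi(t_k)+\calO(\eps)\bigr).
\]
Each such iteration increases $y$ by at least a constant times $\eps$, so~\eqref{eq:boot} can hold
for only $\calO(1/\eps)$ consecutive iterations. Over these iterations, and at the next iterate,
$\ln t_k=(-1)^k\ln t+\calO(\eps)$. For small $\eps$ the ratio $t_k$ therefore stays in
$\mathcal{J}$, and~\eqref{eq:boot} holds until the first index $K$ with $y_K>\frac12$. For $k<K$,
\[
 \int_{y_k}^{y_{k+1}}\frac{\mathrm{d}y}{y(1-y^2)}=\eps\,\psi\bigl(t^{(-1)^k}\bigr)+\calO(\eps^2).
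\]
Summing, and using $y_K=\frac12+\calO(\eps)$, gives
$\frac12\ln\frac{1-y_0^2}{3y_0^2}=K\eps\varphi+\calO(\eps)$.
\end{proof}

For small $y_0$, and then small $\eps$, this escape time is below~\eqref{eq:old}. The hypothesis
$x_0=0$ of~\cite{RB3} therefore cannot be removed from that bound at any cap above $2$. As
$t^2\uparrow C-1$ the gain $\varphi/C$ tends to $\frac12\bigl(1+\sqrt{C-1/(C-1)}\bigr)$, which
exceeds $2$ at $C=10$ and $6$ at $C=128$.

\paragraph{Verdict on Claims 4 and 5.}
Theorem~\ref{thm:exact} proves Claim~4. Theorem~\ref{thm:cg} and Proposition~\ref{prop:cgsharp}
prove Claim~5, since $(\omega-1)/(q_{\mathrm{cg}}-1)\to1$ as $CL\to\infty$ and $\eps/L\to0$. On the
quadratic of that proposition, run both solvers from the same point with the same rule. As
$r_0\to0$, the exact solver needs asymptotically at least $\ln\omega/\ln(1+C\eps)$ times as many
iterations. That ratio is close to $CL$ when $CL$ is large and $\sigma$ is small.

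\section{What is proved, and what remains open}\label{sec:limits}

All five claims of Table~\ref{tab:claims} are proved, in exact arithmetic. Three limits should be
kept in mind.

\paragraph{The run has to start close to the critical level.}
A bound in terms of $\bar r_0$ is informative only when $\bar r_0<R$. For $\eps\ll L$ this requires
$f_0$ to be at most of order $\eps R^2$. For \Rdfo{} the same applies to $f_0+\nu\Delta_0^2$. The
results under C.Cur, and Proposition~\ref{prop:dfo}, may be restarted at any iterate. They do not
say whether a run from far away ever reaches such a point.

\paragraph{Two results have a restricted form.}
Theorem~\ref{thm:cg} is for quadratics. For other functions, truncated conjugate gradients is
covered by Theorem~\ref{thm:main} with $\kappa=\eta/2$ and $\beta=L$. For $CL\ge1$ and $\eps\to0$
this gives the same order $C^2L\eps$, with the constant $2/\eta$ in place of $1$.
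Theorem~\ref{thm:memory} uses a slowly growing dimension, and the optimal order under C.CA and C.SD
in a fixed dimension is not determined here.

\paragraph{The multiplier has to be bounded.}
Uncapped \Rgrad{} need not satisfy C.CA with a constant independent of $\eps$, so no slowdown is
asserted for it.

\section{Conclusion}

The slow escape found in~\cite{RB3} occurs near every critical point with weak negative curvature,
in every dimension. For a monotone run under Condition C.CA, the fastest escape takes order
$\eps^{-1/2}\ln(R/\bar r_0)$ iterations. For capped \Rgrad{} with sufficient decrease it takes order
$\eps^{-1}\ln(R/\bar r_0)$, and \Rdfo{} has the same dependence on $\eps$. The first two growth
factors are known exactly.

Off an invariant line the subproblem solver matters as well. Exact solution lets the gradient grow
only at the rate set by the negative curvature. Truncation can keep a large gradient in the
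directions of positive curvature, and an anchored rule converts that gradient into longer steps
away from the saddle.

\end{document}
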